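# The Worst-Case Length Of Structural Most Specific Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kietz showed that the reduced most specific generalization (MSG) of Horn clauses can grow exponentially with the number of examples. His examples need more and more predicates, and for total input length $N$ they give MSGs of length $2^{\Theta(\sqrt N)}$. We determine the true rate. Over every fixed vocabulary of greatest arity $r\ge2$, the worst-case length is

$$\exp\Big((r-1+o(1))\,\frac{N(\ln\ln N)^2}{\ln N}\Big).$$

If only the arity is bounded, $r-1$ is replaced by $r$. After adding one negative example, the lower bounds hold for every consistent clause. We also show that Plotkin's bound $m^n$ for $n$ examples of length $m$ is tight up to a constant factor per example, with a single predicate, for all $n\le m^{(r-1-\varepsilon)m}$. The constant $r-1$ in this range is optimal. Finally, we find the rate for determinate clauses over one-to-one relations.

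**Keywords:** Inductive Logic Programming, Most Specific Generalization, Least General Generalization, Conjunctive Queries.

## 1 Introduction

A bottom-up learner for Horn clauses pays for the expressiveness of its language with the length of its hypotheses. Plotkin's [15] generalization of $n$ examples with $m$ literals each may have $m^n$ literals. Many of these are usually redundant, but Kietz [12] proved that removing the redundant ones does not prevent exponential growth. Later work on fitting conjunctive queries obtained such growth with a fixed vocabulary, and for every consistent hypothesis [3, 4].

A wide gap remains. In terms of the total length $N$ of the examples, Kietz's construction gives $2^{\Theta(\sqrt N)}$ and the standard construction for a fixed vocabulary gives $2^{\Theta(\sqrt{N\log N})}$, while Plotkin's bound allows $2^{\Theta(N)}$.

In this paper we close the gap, including the leading constant of the exponent. The upper bound is simple: a long MSG needs many short examples, and there are only so many different short examples. The main work is the lower bound. We let each example hold one digit of a large counter and spend almost all of its literals on an *address* that distinguishes it from the others. One negative example then forces every consistent clause to contain a variable for every value of the counter.

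## 2 A Framework for Measuring Generalizations

We use $\theta$-subsumption without background knowledge (table 1). All clauses are function-free and have the form $+(t)\leftarrow B$, where $+$ does not occur in the body $B$. The *length* $|C|$ of a clause is its number of body literals. A literal is *linked* if a chain of literals sharing terms connects it to the head, and a clause is linked if all its literals are.

| Notion | Definition |
|---|---|
| examples | ground clauses, split into finite sets $E^+\ne\emptyset$ and $E^-$ |
| hypotheses | clauses without constants |
| $C$ covers $e$ | $C\theta\subseteq e$ for some substitution $\theta$ |
| $C$ is consistent | $C$ covers all of $E^+$ and none of $E^-$ |
| $C$ is an MSG | $C$ covers all of $E^+$, and every hypothesis doing so $\theta$-subsumes $C$ |
| $msg(E^+)$ | the reduced MSG, which is a shortest MSG |

Table 1: The Learning Problem.

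Different examples are taken to have disjoint constants, although we reuse names. The *product* of $e_1,\dots,e_n$ has as variables the $n$-tuples whose $i$-th coordinate is a constant of $e_i$. It contains a literal iff, for every $i$, the projection of that literal to coordinate $i$ is in $e_i$. We use two standard facts [15, 11].

- A hypothesis covers all of $E^+$ iff it $\theta$-subsumes the product. So the product is an MSG, and $|msg(E^+)|\le\prod_i|e_i|$.
- If any hypothesis is consistent, then $msg(E^+)$ is consistent.

Our first result says for how many examples Plotkin's bound remains essentially tight.

**Theorem 1:** Let $r\ge2$ and let $R$ be an $r$-ary predicate. There is an example $e^-$ over $R$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $m$ and all
$$1\le n\le m^{(r-1-\varepsilon)m},$$
there is a set $E^+$ of $n$ linked examples over $R$, each of length at most $m$, for which

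1. some linked hypothesis is consistent with $E^+$ and $E^-=\{e^-\}$, and
2. every consistent hypothesis, and in particular $msg(E^+)$, has at least $(\delta m)^n$ variables and at least $(\delta m)^n$ body literals.

Conversely, fix a finite vocabulary of greatest arity $r$ and an $\varepsilon>0$. For large $m$, every set of examples of length at most $m$ has a subset of at most $m^{(r-1+\varepsilon)m}$ examples with the same MSG.

For the second result, consider all inputs of total length at most $N$. Let $F(N)$ be the greatest length of $msg(E^+)$. Let $G(N)$ be the greatest length of a shortest consistent hypothesis, over the inputs that have one. Then $G(N)\le F(N)$. Put
$$\Lambda(N)=\frac{N(\ln\ln N)^2}{\ln N}.$$

**Theorem 2:** Let $r\ge2$. Both $F(N)$ and $G(N)$ are $\exp((\alpha+o(1))\Lambda(N))$, where

- $\alpha=r-1$ for every fixed finite vocabulary of greatest arity $r$, and
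- $\alpha=r$ if any number of predicates of arity at most $r$ may be used.

The lower bounds need only linked positive examples and one negative example.

### 2.1 Earlier Bounds

The examples of Kietz [12, section 2.4] consist of two objects described by unary attributes. He uses $n$ examples and $2n$ attributes, so $N=\Theta(n^2)$. Nothing much better is possible with examples of this shape. If $a$ attributes occur in all $n$ examples, then $na\le N$, and the reduced MSG has at most $\min(2^n,2^a)\le2^{\sqrt N}$ existential variables.

The closest later results are these.

- Willard [16] and ten Cate and Dalmau [2] proved that the existence of a consistent hypothesis is coNEXPTIME-complete. By [2] this holds with one binary predicate.
- Ten Cate, Dalmau, Funk and Lutz [3, Theorem 3.25] give examples over one binary predicate, of total length polynomial in $n$, whose consistent hypotheses have size at least $2^n$. The standard source of such examples is cycles of distinct prime lengths, as in [4, Theorem 3.2]. These give $\exp(\Theta(\sqrt{N\ln N}))$.
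- Intersections of finite automata are products too, and they simulate space-bounded machines [13]. De Oliveira Oliveira and Wehar [14] obtain a space lower bound for their non-emptiness that is within a logarithmic factor of the input length. Such simulations point to bounds of the form $2^{\Omega(N/\log N)}$, and we claim no novelty at that order. Theorem 2 exceeds it by an unbounded factor in the exponent and is sharp.

We borrow three devices. The successor relation of a counter is split according to the position of the carry, as in [2, 3]. Relations are coded in a digraph by attaching paths, a standard replacement technique [10, 2]. The negative example is built from sets of monadic Datalog predicates, as in the theory of tree duality [8, 7]. The new ingredient is the addressing scheme of section 2.3, together with a coding that leaves the length of the addresses unchanged.

### 2.2 The Effect of Bounded Arity

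Call two examples *copies* if they differ only by a renaming of constants. Deleting a copy does not change the MSG. Ten Cate and Dalmau [2] use this observation when vocabulary and domain are both bounded. We need a quantitative form.

**Lemma 3:** Over $s\ge1$ predicates of arity at most $r$ there are, up to copies, at most $(6(r+1)^rsm^{r-1})^m$ examples of length at most $m$, for $m\ge1$.

**Proof:** An example of length $j\ge1$ can be written with head constant $0$ and all constants in $\{0,\dots,rj\}$. The number of possible bodies is at most
$$\binom{s(rj+1)^r}{j}\le\big(3(r+1)^rsj^{r-1}\big)^j .$$
Now sum over the $m+1\le2^m$ possible lengths. q.e.d.

**Lemma 4:** In both cases of Theorem 2, $\ln F(N)\le(\alpha+o(1))\Lambda(N)$.

**Proof:** Fix $0<\varepsilon<1$ and put
$$\mu=\Big\lfloor\frac{(1-\varepsilon)\ln N}{\alpha\ln\ln N}\Big\rfloor .$$
Delete all literals whose predicate is missing from some positive example. This does not change the product. We may assume that no body is now empty, since otherwise the MSG has length $0$.

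Call an example *short* if its length is at most $\mu$, and keep only one copy of each short example. If there is a short example at all, then at most $\mu$ predicates remain. So in both cases Lemma 3 bounds the number of short examples by
$$\exp((\alpha+o(1))\mu\ln\mu)=N^{1-\varepsilon+o(1)}.\tag{1}$$
The function $(\ln x)/x$ decreases for $x\ge3$. Summing over the remaining examples therefore gives
$$\sum_i\ln|e_i|\le N^{1-\varepsilon+o(1)}\ln\mu+N\frac{\ln\mu}{\mu}=\Big(\frac{\alpha}{1-\varepsilon}+o(1)\Big)\Lambda(N).$$
Let $\varepsilon$ tend to $0$. q.e.d.

### 2.3 Counting with Short Examples

Write $[v]=\{0,\dots,v-1\}$. In this section and the next we fix integers with
$$r\ge2,\qquad 1\le s<v,\qquad 0\le k<v^2,\qquad M=sv^r,\qquad 1\le n\le\binom Mk,\tag{2}$$
and put $p=r+3$. Note that $M<v^{r+1}$.

Let $t[i]$ be the $i$-th digit of $t$ in base $v$, where $t[1]$ is the least significant. For $a,b\in[v]$ write $a\Rightarrow_{i,c}b$ if
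$$(i<c,\ a=v-1,\ b=0)\quad\text{or}\quad(i=c,\ b=a+1)\quad\text{or}\quad(i>c,\ b=a).$$
For $t,t'\in[v^h]$ we have
$$t'=t+1\iff\text{there is }c\in\{1,\dots,h\}\text{ with }t[i]\Rightarrow_{i,c}t'[i]\text{ for all }1\le i\le h.\tag{3}$$
With $c=0$, the same condition on the digits says that $t'=t$.

We first build examples $D_1,\dots,D_n$ over a larger vocabulary and call them *drafts*. Their body literals are called *facts*, and their product is $D$. The vocabulary consists of the $r$-ary *table predicates* $T_0,\dots,T_{s-1}$ and the lower-case *auxiliary predicates* of table 2. The number and arities of the auxiliary predicates depend only on $r$.

The symbols $Count$, $List$, $Entry$ and $Num_l$ are *marks*. They do not occur in examples. A mark is *derivable* at a term if it follows from the facts by finitely many applications of the rules.

| Rule | Range |
|---|---|
| $Count(x)\leftarrow zero(x)$ | |
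| $Count(x)\leftarrow tick_c(x,y),\ Count(y)$ | $1\le c\le p$ |
| $Count(x)\leftarrow carry(x,y,z),\ Count(y),\ List(z)$ | |
| $List(z)\leftarrow end(z)$ | |
| $List(z)\leftarrow item_{c,d}(z,z',w),\ List(z'),\ Entry(w)$ | $1\le c\le r+1,\ 0\le d\le2$ |
| $Entry(w_1)\leftarrow T_j(w_1,\dots,w_r),\ Num_1(w_1),\dots,Num_r(w_r)$ | $j\in[s]$ |
| $Num_l(w)\leftarrow first_l(w)$ | $1\le l\le r$ |
| $Num_l(w)\leftarrow pred_l(w,w'),\ Num_l(w')$ | $1\le l\le r$ |

Table 2: The Draft Rules.

The idea is that $D_i$ holds digit $i$ of a counter. Each of the first $p$ digits has its own predicate $tick_c$. A higher digit is increased by naming its address, a $k$-element subset of $[M]$. A derivation of $List$ spells out an address, and the first $p$ drafts also check that it is well formed.

**Constants.** The constants of a draft fall into disjoint sorts: the *digits* $[v]$, the *states*, and $r$ *columns*. Each column consists of *numerals* $a$ and *wildcards* $*_a$, for $a\in[v]$. We write $*$ for $*_0$. The head constant is the digit $v-1$.

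Every argument position has a fixed sort. In table 2, $x,y$ range over digits and $z,z'$ over states. The third argument of $item_{c,d}$ is in column 1. The arguments of $first_l$ and $pred_l$, and the $l$-th argument of $T_j$, are in column $l$.

**Common facts.** Every $D_i$ contains

- $zero(0)$,
- $tick_c(b,a)$ whenever $1\le c\le\min(n,p)$ and $a\Rightarrow_{i,c}b$,
- $first_l(0)$ and $pred_l(a+1,a)$, for all $l$ and $a<v-1$,
- $first_l(*_a)$ and $pred_l(*_a,*_a)$, for all $l$ and $a\in[v]$.

If $n\le p$, there are no further facts and no states. Otherwise $D_1,\dots,D_p$ are *guards* and $D_{p+1},\dots,D_n$ are *cells*, with the following additional facts.

**Guards.** A guard has the states $[v]$, the fact $carry(0,v-1,0)$, and the facts of table 3 for all $a,b\in[v]$, all $j\in[s]$ and all $c,d$. Guards $1,\dots,r+1$ record the position in a list. Guards $r+2$ and $r+3$ count the items with $d\ne0$.

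| Guard | End fact | Item facts | Table facts |
|---|---|---|---|
| $i=1$ | $end(M[1])$ | $item_{c,d}(a,b,a)$ if $a\Rightarrow_{1,c}b$ | $T_j(a,*,\dots,*)$ |
| $2\le i\le r$ | $end(M[i])$ | $item_{c,d}(a,b,*_a)$ if $a\Rightarrow_{i,c}b$ | $T_j$ with $*_a$ in column 1, $a$ in column $i$, and $*$ elsewhere |
| $i=r+1$ | $end(M[i])$ | $item_{c,d}(a,b,*_a)$ if $a\Rightarrow_{i,c}b$ | $T_j(*_j,*,\dots,*)$ |
| $i=r+1+h$, $h\in\{1,2\}$ | $end(k[h])$ | $item_{c,d}(a,b,*)$ if $a\Rightarrow_{h,d}b$ | $T_j(*,\dots,*)$ |

Table 3: The Guards.

**Cells.** For distinct $X,Y\subseteq[M]$ write $X<Y$ if the least element of their symmetric difference lies in $Y$. This is the lexicographic order of characteristic vectors, so it is linear. By (2) we can choose $k$-element sets
$$X_{p+1}<\dots<X_n .$$
Cell $i$ has the states $eq$, $gt$, $free$ and the following facts.

- Counter facts: $carry(a+1,a,eq)$ for $a<v-1$, $carry(a,a,gt)$ for $a\in[v]$, and $carry(0,v-1,free)$.
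- End facts: $end(eq)$ and $end(free)$.
- Item facts, for all $c$, all numerals $a$ and $z\in\{eq,gt\}$:
  - $item_{c,0}(z,z,*)$,
  - $item_{c,d}(z,z,a)$ for $d\ne0$,
  - $item_{c,0}(gt,free,a)$,
  - $item_{c,d}(free,free,*)$ for all $d$.
- Table facts: $T_{t[r+1]}(t[1],\dots,t[r])$ for $t\in X_i$, and $T_j(*,\dots,*)$ for $j\in[s]$.

Every draft has $O(v)$ constants and $O(v)$ auxiliary facts, where the implied factors depend only on $r$. A guard has at most $sv$ table facts, and a cell has $k+s$.

In the next two lemmas assume $n>p$. Say that a tuple $w$ of column-1 constants *asks for* $t\in[M]$ if its guard coordinates are
$$(t[1],\,*_{t[2]},\dots,*_{t[r+1]},\,*,\,*)$$
and each of its cell coordinates is a numeral or $*$.

**Lemma 5:** Let $w$ ask for $t$. Then $Entry(w)$ is derivable in $D$ iff every cell $i$ in which $w_i$ is a numeral satisfies $w_i=t[1]$ and $t\in X_i$.

**Proof:** First, $Num_l$ is derivable at a tuple from column $l$ iff all numerals among its coordinates are equal. This is because $first_l$ holds iff all these numerals are $0$, while $pred_l$ lowers each numeral by one and fixes the wildcards.

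Suppose that $Entry(w)$ is derived from $T_j(w^1,\dots,w^r)$ with $w^1=w$. Guard $r+1$ forces $j=t[r+1]$. For $l\le r$, the coordinate of $w^l$ in guard $l$ is the numeral $t[l]$. So all numerals in $w^l$ equal $t[l]$. If $w_i$ is a numeral, then the table fact used in cell $i$ comes from some $t'\in X_i$. All digits of $t'$ agree with those of $t$. Hence $t\in X_i$ and $w_i=t[1]$.

Conversely, take $j=t[r+1]$. In each guard use the $T_j$-fact whose first argument is prescribed by $w$. In a cell with a numeral use the fact for $t$, and in the other cells use $T_j(*,\dots,*)$. All numerals in column $l$ then equal $t[l]$, so the rule for $Entry$ applies. q.e.d.

**Lemma 6:** Let $z$ be a tuple of states whose guard coordinates are $0$. Then $List(z)$ is derivable in $D$ iff there is a $k$-element set $A\subseteq[M]$ such that, for every cell $i$,
$$z_i=eq\ \text{ implies }\ X_i=A,\qquad z_i=gt\ \text{ implies }\ X_i>A.$$

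**Proof:** A derivation consists of tuples $z=z^0,\dots,z^L$, facts $item_{c_t,d_t}(z^t,z^{t+1},w^t)$ with $Entry(w^t)$ derivable for $t<L$, and the fact $end(z^L)$.

Given a derivation, put $A=\{t:d_t\ne0\}$. By (3) and induction, the first $r+1$ coordinates of $z^t$ represent $t$, and the next two represent $|A\cap[t]|$. The end facts of the guards give $L=M$ and $|A|=k$. The item facts show that $w^t$ asks for $t$.

A cell starting in $eq$ stays there and uses a numeral at every $t\in A$. By Lemma 5, $A\subseteq X_i$. Both sets have $k$ elements, so they are equal.

A cell starting in $gt$ cannot end there, so it passes to $free$ at some position $t\notin A$. It uses a numeral at $t$ and at every earlier member of $A$. By Lemma 5, $t\in X_i$ and $A\cap[t]\subseteq X_i$. Hence $X_i>A$.

Conversely, let $A$ be given. For $t=0,\dots,M$ let the guards hold the digits of $t$ and of $|A\cap[t]|$. By (3) there are matching indices $c_t,d_t$, with $d_t\ne0$ exactly for $t\in A$. The cells proceed as follows.

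- A cell in $free$ stays there and uses $*$.
- A cell in $eq$ uses the numeral $t[1]$ if $t\in A$, and $*$ otherwise.
- A cell in $gt$ does the same until $t$ is the least element of the symmetric difference of $X_i$ and $A$. This $t$ lies in $X_i\setminus A$. There the cell uses $t[1]$ and passes to $free$.

Cell $i$ uses numerals only at members of $X_i$. So every $Entry(w^t)$ is derivable by Lemma 5, and $end(z^M)$ holds. q.e.d.

For a tuple $x$ of digits put $val(x)=\sum_i x_iv^{i-1}$. Say that there is a *move* from $y$ to $x$ if $D$ contains a fact $tick_c(x,y)$, or a fact $carry(x,y,z)$ with $List(z)$ derivable.

**Lemma 7:** If there is a move from $y$ to $x$, then $val(x)\le val(y)+1$. If $val(x)=val(y)+1$, then there is such a move. In particular, $Count$ is derivable at the head term of $D$.

**Proof:** By (3), the tick facts of $D$ are exactly the increments whose carry position is at most $\min(n,p)$. This settles the first two claims if $n\le p$.

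Let $n>p$ and consider a move by $carry(x,y,z)$. All guard digits change from $v-1$ to $0$, and Lemma 6 gives a set $A$. If no cell is in state $eq$, no digit increases. Otherwise let $z_c=eq$, so that $A=X_c$. No other cell is in state $eq$. A cell $i<c$ has $X_i<A$, so it is in state $free$ and its digit changes from $v-1$ to $0$. Digit $c$ increases by one, and no higher digit increases. Thus $val(x)\le val(y)+1$.

For an increment with carry position $c>p$, put the cells below $c$ in state $free$, cell $c$ in state $eq$, and the cells above $c$ in state $gt$. Lemma 6 applies with $A=X_c$.

Finally, $zero$ holds at the tuple of value $0$, and the head term has value $v^n-1$. q.e.d.

### 2.4 Removing the Auxiliary Predicates

We now transform each draft $D_i$ into an example $e_i$ over $r$-ary predicates $R_0,\dots,R_{s-1}$. For $s=1$ this is a single predicate. To obtain the exact constants, each table fact must become just one literal.

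**The positive examples.** Give the constants of column 1 the *level* $0$, and all other draft constants the level $2$. For an auxiliary predicate $S$ and an argument position $\nu$, let $\kappa(S,\nu)\in\{0,2\}$ be the level of the sort of that position. Choose pairwise distinct integers $\ell(S,\nu)\ge4$, and let $K$ be their maximum plus $2$. These choices depend only on $r$.

An *arc* from $u$ to $w$ is the literal $R_0(u,w,\dots,w)$. The example $e_i$ has the head of $D_i$, and its body is built in three steps.

1. Each table fact $T_j(u_1,\dots,u_r)$ becomes $R_j(u_1,\dots,u_r)$.
2. For each auxiliary fact $f=S(u_1,\dots,u_g)$, take new constants $f_\nu$ of level $\ell(S,\nu)$, for $1\le\nu\le g$, and a new constant $f_0$ of level $K$. Add arcs from $u_\nu$ to $f_\nu$ and from $f_\nu$ to $f_0$.
3. For each draft constant and each constant from step 2, add a *spine*. This is a directed path of $K$ arcs through constants of levels $0,\dots,K$. It contains the given constant at its level and otherwise consists of new constants.

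Steps 2 and 3 produce $O(v)$ literals. From the first to the second argument of a literal, the level rises by exactly one on a spine and by at least two elsewhere.

**The final rules.** In a rule, $x\to y$ stands for $R_0(x,y,z_3,\dots,z_r)$ with fresh variables $z_3,\dots,z_r$. We introduce *level marks* by the rules
$$In_d(y)\leftarrow x\to y,\ In_{d-1}(x)\qquad\text{and}\qquad Out_d(x)\leftarrow x\to y,\ Out_{d-1}(y)$$
for $1\le d\le K$. Conditions $In_0$ and $Out_0$ are always omitted. We use the abbreviations
$$Lev_\ell(x):=In_\ell(x),\,Out_{K-\ell}(x)\qquad\text{and}\qquad x\xrightarrow{\ell,\ell'}y\ :=\ x\to y,\ Lev_\ell(x),\ Lev_{\ell'}(y).$$

The draft rules for $Entry$ are replaced by
$$Entry(w_1)\leftarrow R_j(w_1,\dots,w_r),\ Lev_0(w_1),\ Lev_2(w_2),\ Num_1(w_1),\dots,Num_r(w_r).$$
Every other draft rule $\rho$ has the form
$$Q_1(x_1)\leftarrow S(x_1,\dots,x_g),\ Q_2(x_2),\dots,Q_g(x_g).$$
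Using new marks $\rho_\nu$ and $\rho'_\nu$, we replace it by
$$
\begin{aligned}
\rho_\nu(y)&\leftarrow x\xrightarrow{\kappa(S,\nu),\,\ell(S,\nu)}y,\ Q_\nu(x)&&(2\le\nu\le g),\\
\rho'_\nu(z)&\leftarrow y\xrightarrow{\ell(S,\nu),\,K}z,\ \rho_\nu(y)&&(2\le\nu\le g),\\
\rho_1(y)&\leftarrow y\xrightarrow{\ell(S,1),\,K}z,\ \rho'_2(z),\dots,\rho'_g(z),\\
Q_1(x)&\leftarrow x\xrightarrow{\kappa(S,1),\,\ell(S,1)}y,\ \rho_1(y).
\end{aligned}\tag{4}
$$
These are all the *final rules*. The number of marks depends only on $r$. Each final rule contains exactly one $R_j$-literal, whose arguments are distinct variables, and it contains no other variables.

In a clause equipped with level marks, an *$S$-pattern* on $x_1,\dots,x_g$ consists of terms $y_1,\dots,y_g,z$ with
$$x_\nu\xrightarrow{\kappa(S,\nu),\,\ell(S,\nu)}y_\nu\xrightarrow{\ell(S,\nu),\,K}z\qquad\text{for }1\le\nu\le g.$$
Each mark $\rho_\nu$ or $\rho'_\nu$ is the conclusion of only one rule. So the rules (4) derive $Q_1(x_1)$ exactly when there is an $S$-pattern on some $x_1,\dots,x_g$ for which $Q_2(x_2),\dots,Q_g(x_g)$ have already been derived.

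Let $P$ be the product of $e_1,\dots,e_n$. Every term of $D$ is a term of $P$.

**Lemma 8:** Apply the final rules to $P$.

1. $In_d(u)$ is derivable iff all coordinates of $u$ have level at least $d$. $Out_d(u)$ is derivable iff all have level at most $K-d$.
2. There is an $S$-pattern on $u_1,\dots,u_g$ iff $S(u_1,\dots,u_g)$ is a fact of $D$.
3. The marks $Count$, $List$, $Entry$ and $Num_l$ are derivable at exactly the terms at which the draft rules derive them in $D$.

**Proof:** In (1), the conditions are necessary because every literal raises the level. They are sufficient because we can follow a spine in each coordinate. In particular, $Lev_\ell(u)$ holds iff all coordinates of $u$ have level $\ell$.

For (2), consider one coordinate of a pattern. Its literals raise the level by at least two and end at a level of at least four. So they come from step 2. The term $z$ is therefore $f_0$ for some auxiliary fact $f$. Since the levels $\ell(S,\nu)$ are distinct, $f$ is an $S$-fact and $y_\nu=f_\nu$. So this coordinate of $u_\nu$ is the $\nu$-th argument of $f$. As this holds in all coordinates, $S(u_1,\dots,u_g)$ is in $D$. The converse is immediate from step 2.

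Only table literals lead from level $0$ to level $2$. Hence $R_j(u_1,\dots,u_r)$, $Lev_0(u_1)$ and $Lev_2(u_2)$ hold together in $P$ iff $T_j(u_1,\dots,u_r)$ is in $D$. With (2), this gives (3) by induction on derivations in each direction. q.e.d.

**The negative example.** A *marking* of a clause assigns a set of marks to each term. It is *closed* if every instance of a final rule whose premises hold also has its conclusion.

The constants of $e^-$ are all sets of marks. For $j\in[s]$, its body contains $R_j(U_1,\dots,U_r)$ iff assigning $U_1,\dots,U_r$ to distinct variables $x_1,\dots,x_r$ gives a closed marking of the single literal $R_j(x_1,\dots,x_r)$. Its head constant is
$$H=\{In_1,In_2,Out_1,\dots,Out_{K-2}\}.$$
This example depends only on $r$ and $s$, and its length is $O(s)$. Since each final rule inspects just one literal, we have for every hypothesis $C$:
$$C\text{ covers }e^-\iff C\text{ has a closed marking that assigns exactly }H\text{ to its head variable.}\tag{5}$$

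**Theorem 9:** For each $r\ge2$ there is an integer $\beta\ge1$ such that, for all parameters satisfying (2), there are $n$ linked positive examples over $R_0,\dots,R_{s-1}$ with the following properties.

1. The first $\min(n,p)$ have length at most $\beta sv$, the others have length at most $k+\beta v$, and $|e^-|\le\beta s$.
2. Some linked hypothesis covers all of them and does not cover $e^-$.
3. Every hypothesis that covers all of them and does not cover $e^-$ has at least $v^n$ variables and at least $v^n$ body literals.

**Proof:** Write $C^\circ$ for the linked part of a clause $C$, and take the examples $e_1^\circ,\dots,e_n^\circ$. Property 1 follows from the counts above and $s<v$.

*Show 2:* The projections show that $P^\circ$ covers every $e_i^\circ$. By Lemmas 7 and 8, $Count$ is derivable at the head variable of $P$. A rule application uses only one literal containing the term it marks, together with marks on the terms of that literal. So the derivation takes place in $P^\circ$. Every closed marking of $P^\circ$ therefore puts $Count$ on the head variable. As $Count\notin H$, (5) shows that $P^\circ$ does not cover $e^-$.

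*Show 3:* Let $C$ be such a hypothesis. It covers all $e_i$, so $C\theta\subseteq P$ for some $\theta$. Give each variable $x$ of $C$ the level marks derivable at $x\theta$ in $P$, and close this marking under the final rules. By induction, every mark placed on $x$ is derivable at $x\theta$. In particular, closing adds no level marks.

All coordinates of the head variable of $P$ are digits and have level $2$. Its level marks are thus exactly $H$. The marks $\rho_\nu,\rho'_\nu$ require level at least $4$. By Lemma 8(3), the marks $List$, $Entry$ and $Num_l$ occur only on other sorts. So the head variable of $C$ receives either $H$ or $H\cup\{Count\}$. Since $C$ does not cover $e^-$, (5) shows that it receives $Count$.

Trace this mark back through the closing process. Each $Count$ mark comes from a $zero$-, $tick_c$- or $carry$-pattern in $C$ whose premises were marked earlier. The substitution $\theta$ maps this pattern to a pattern of $P$. By Lemma 8 we obtain variables $x_0,\dots,x_L$ of $C$ such that

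- $val(x_0\theta)=0$,
- $x_L$ is the head variable, so $val(x_L\theta)=v^n-1$, and
- there is a move from $x_j\theta$ to $x_{j+1}\theta$ for every $j<L$.

By Lemma 7, the value rises by at most one in each move. So every value in $[v^n]$ occurs, and at least $v^n$ of the $x_j$ are distinct. Each $x_j$ is the first argument of a literal of its pattern. Hence there are also at least $v^n$ body literals. q.e.d.

### 2.5 A Comparison of the Two Bounds

It remains to choose the parameters so that Theorem 9 meets the bounds of section 2.2. We use $\binom Mk\ge(M/k)^k$.

**Proof of Theorem 1:** We may assume $\varepsilon<1$. Take $s=1$ and $R_0=R$, so that $e^-$ depends only on $r$. Put
$$\delta=\frac{\varepsilon}{4\beta r},\qquad v=\lceil\delta m\rceil,\qquad k=m-\beta v .$$
For large $m$ we have $v\ge2$ and $(1-2\beta\delta)m\le k\le m<v^2$. Since $2\beta\delta(r-1)<\varepsilon/2$, for large $m$ we also have
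$$\binom{v^r}{k}\ge(\delta^rm^{r-1})^{(1-2\beta\delta)m}\ge\delta^{rm}m^{(r-1-\varepsilon/2)m}\ge m^{(r-1-\varepsilon)m}.$$
So (2) holds for every $n$ in the stated range. Theorem 9 gives examples of length at most $k+\beta v=m$ and the lower bound $v^n\ge(\delta m)^n$.

For the converse statement, delete copies and apply Lemma 3. q.e.d.

**Proof of Theorem 2:** By Lemma 4 and $G\le F$, it suffices to bound $G$ from below. Fix $\varepsilon>0$ and put
$$k=\Big\lceil\frac{(1+\varepsilon)\ln N}{\alpha\ln\ln N}\Big\rceil,\qquad v=\Big\lfloor\frac{k}{\ln k}\Big\rfloor,\qquad n=\Big\lfloor\frac{N-(p+1)\beta v^2}{k+\beta v}\Big\rfloor .$$
Take $s=1$ for a fixed vocabulary and $s=v-1$ otherwise. In both cases $M/k=k^{\alpha+o(1)}$, so
$$\ln\binom Mk\ge(\alpha+o(1))k\ln k=(1+\varepsilon+o(1))\ln N .$$
Thus (2) holds for large $N$. The examples of Theorem 9, including $e^-$, have total length at most
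$$n(k+\beta v)+p\beta sv+\beta s\le N.$$
Since $v=o(k)$ and $\ln v\sim\ln k$, we get
$$\ln G(N)\ge n\ln v=(1+o(1))\frac{N\ln k}{k}=\Big(\frac{\alpha}{1+\varepsilon}+o(1)\Big)\Lambda(N).$$
Let $\varepsilon$ tend to $0$. q.e.d.

Kietz [12, Corollary 6] also showed that computing an MSG is NP-hard. Theorem 2 determines the time needed to write one down, with no complexity assumption.

**Corollary 10:** In both cases of Theorem 2, an MSG, not necessarily reduced, can be output in time $\exp((\alpha+o(1))\Lambda(N))$. Every algorithm that outputs an MSG needs this much time in the worst case. So does every algorithm that outputs a consistent hypothesis whenever one exists.

**Proof:** Delete the predicates that are missing from some example. Then delete copies among the examples of length at most $\ln N$ by trying all renamings. This takes time $N^{O(\ln\ln N)}$. The estimate in Lemma 4 now holds for every $\varepsilon$, and the product of the remaining examples can be written in time $N^{O(1)}\prod_i|e_i|$. The lower bounds follow from the length of the output. q.e.d.

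### 2.6 Determinate Clauses

Kietz [12, Theorem 7] showed that determinate MSGs can be exponentially long when their depth is not bounded. His $n$ examples use $n$ binary relations, each a permutation, and again give $2^{\Theta(\sqrt N)}$. We keep the relations one-to-one and fix their number.

Call a clause over binary predicates $S_1,\dots,S_q$ *one-to-one* if no two literals with the same predicate share their first argument or share their second argument. In such a clause each term occurs in at most $2q$ body literals. When a linked hypothesis is matched to a one-to-one example, the head determines the values of all variables one after another, so the hypothesis is determinate.

In this section examples and hypotheses are linked. The MSG is then the linked part of the product, and it is one-to-one if the examples are. Let $F_q(N)$ be its greatest reduced length for one-to-one examples of total length at most $N$.

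We use two results from group theory.

- Hall [9]: Let $\Gamma$ be a finite non-abelian simple group. Let $g^1,\dots,g^n$ be generating $q$-tuples of $\Gamma$, no two related by an automorphism of $\Gamma$. Then the $q$ elements $(g^1_j,\dots,g^n_j)$ generate $\Gamma^n$.
- Dixon [6]: The proportion of pairs of elements of the alternating group $Alt(v)$ that generate it tends to $1$ as $v\to\infty$.

Bell, Brzozowski, Moreira and Reis [1] use a related argument for the product of two automata.

**Theorem 11:** For each fixed $q\ge2$,
$$F_q(N)=\exp\big((1-1/q+o(1))\Lambda(N)\big).$$

**Proof:** *Upper bound:* A linked one-to-one example with $m$ literals and $w$ constants satisfies $m/q\le w\le m+1$. Describe it by first giving an ordered spanning tree rooted at the head constant, with a predicate and a direction on each edge. There are at most $(8q)^w$ choices, and the tree names all constants.

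The remaining $m-w+1\le(1-1/q)m+1$ literals are given by a set of pairs (predicate, first argument) and a second argument for each pair. This leaves at most $2^{qw}w^{m-w+1}$ choices. So, up to copies, the number of examples of length at most $\mu$ is at most
$$\exp((1-1/q+o(1))\mu\ln\mu).$$
This is estimate (1) with $\alpha=1-1/q$. We delete copies of short examples, and the final calculation of Lemma 4 applies unchanged.

*Lower bound:* For $v\ge7$, the group $Alt(v)$ is simple and has $v!$ automorphisms. By Dixon's theorem, for large $v$ at least half of its $q$-tuples generate it. Hence there are at least $(v!)^{q-1}/2^{q+1}$ generating tuples, no two related by an automorphism. Fix $\varepsilon>0$ and put
$$v=\Big\lceil\frac{(1+\varepsilon)\ln N}{(q-1)\ln\ln N}\Big\rceil,\qquad n=\Big\lfloor\frac N{qv}\Big\rfloor .$$
There are at least $N^{1+\varepsilon+o(1)}$ such tuples, so for large $N$ we can choose $n$ of them, $g^1,\dots,g^n$. Let $e_i$ be the clause
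$$+(0)\leftarrow\{S_j(a,g^i_j(a)) : a\in[v],\ 1\le j\le q\}.$$
These examples are linked and one-to-one, and their total length is at most $N$.

By Hall's theorem, the $q$ permutations in the product generate $Alt(v)^n$, which is transitive on $[v]^n$. So the whole product is linked. A substitution that maps it into itself fixes the head variable, and hence fixes every variable. The product is therefore reduced. Its length is $qv^n$, and
$$n\ln v=\Big(\frac{1-1/q}{1+\varepsilon}+o(1)\Big)\Lambda(N).$$
Let $\varepsilon$ tend to $0$. q.e.d.

Kietz's determinate examples adapt a construction of Cohen, Borgida and Hirsh [5], and he closes by asking whether a bounded number of descriptors per variable keeps the MSG polynomial. If relations count as descriptors, prime cycles already show that it does not. Theorem 11 shows that even four descriptors per term, in both the examples and the MSG, affect only the constant in the exponent.

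## 3 Conclusion

For greatest arity $r\ge2$, the logarithm of the worst-case length of a reduced MSG is asymptotic to $\alpha N(\ln\ln N)^2/\ln N$. Here $\alpha=r-1$ for a fixed vocabulary and $\alpha=r$ otherwise. A learner that returns a single clause cannot improve this rate by choosing a more general consistent hypothesis. With one binary predicate and one fixed negative example, $n$ positive examples of length $m$ can force $(\delta m)^n$ literals, for $n$ up to $m^{(1-\varepsilon)m}$.

Two questions remain open. We have not determined the best $\delta$ in Theorem 1. Also, Theorem 11 concerns only the MSG, and we do not know whether its constant can be attained by the shortest consistent hypothesis.
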